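\documentclass[10pt,journal,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{hypo}{Hypothesis}
\newtheorem{remark}{Remark}

\begin{document}
\title{Critical Mass in Network Security Games:\\
a Sharp Bound on the Alignment of Incentives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When protection against an epidemic is imperfect, its value to one agent can rise as others adopt it, and the population can be trapped in an equilibrium with little security. Lelarge gave sufficient conditions for such a critical mass effect under the assumption that demand is single-peaked.

We obtain necessary and sufficient conditions, without this assumption, for the epidemic risk model with risk-neutral agents and a binary choice of protection. We work with the mean field equations of an arbitrary undirected network with independent links. These equations are asymptotically exact when every pair of agents has a small probability of direct contagion. We first show that adoption by others always multiplies the value of protection by less than $e$, and we find the best possible bound on its growth rate at every level of adoption.

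We then characterize the populations that are exposed to a coordination problem. If losses have a continuous, strictly increasing distribution function $F$ on $[0,1]$, then some network and some epidemic produce a positive critical mass if and only if $1-F(\ell)>e\ell\log(1/\ell)$ for some $\ell\in(1/e,1)$. We also determine exactly for which $F$ the equilibrium is always unique. Finally, we show that dividing the price of protection by $e$ makes the worst equilibrium at least as secure as the best original one.
\end{abstract}

\section{Introduction}

A security product that blocks most attacks is of little use to an agent who is attacked so often that one attempt will succeed anyway. The same product becomes valuable once enough other agents are protected. In the vocabulary of network effects \cite{fk07}, adoption then has a \emph{marginal effect}: it strengthens the incentive of others to adopt. If this effect is strong enough, low and high adoption are both self-sustaining and the agents face a coordination problem. In this paper we determine how strong the marginal effect of an epidemic can be, and which populations it can trap.

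Coordination failures in security were described by Kunreuther and Heal \cite{kh03}, who also observed that an imperfect vaccine can turn strategic substitutes into complements \cite{hk05}. Lelarge and Bolot \cite{sig08,netecon08} introduced the epidemic risk model on random graphs. On Erd\H{o}s--R\'enyi graphs, they found a unique equilibrium when protection is perfect, and multiple equilibria for identical agents when protection does not reduce contagion. They explored the intermediate cases numerically. Uniqueness was later proved in related models by La \cite{la15} and by Leduc and Momot \cite{lm17}. The latter separate games of strategic substitutes from games of strategic complements, in which coordination can fail.

The closest work to ours is that of Lelarge \cite{lel12}. Let $h(\gamma)$ be the reduction in the probability of loss that protection brings when a fraction $\gamma$ of the agents is protected. Incentives are \emph{aligned} where $h$ increases. Let $F$ be the distribution of losses and let $w(\gamma)=h(\gamma)F^{-1}(1-\gamma)$ be the resulting demand curve. Theorem 4 of \cite{lel12} assumes that $w$ is single-peaked. It gives a positive critical mass when $h'(0)>0$ and, in addition, $w(0)=0$, or $h'(0)$ is large enough, or $F'(1)$ is large enough. The function $h$ is arbitrary there, and each of the three conditions serves to make $w'(0)$ positive. This leaves open which of them an epidemic can meet, and what happens when $w$ is not single-peaked. The same paper asks for conditions that exclude the coordination problem, and proposes to look for them through non-alignment of incentives.

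We answer these questions for the epidemic risk model. We use its mean field equations for an arbitrary symmetric matrix of link probabilities. This covers Erd\H{o}s--R\'enyi graphs, sparse block models, sparse graphs with given expected degrees, and deterministic graphs with small contagion probabilities. Proposition \ref{prop:approx} bounds the error of these equations uniformly over networks.

Our first result (Theorem \ref{th:bound}) is that $h/B$ is always strictly decreasing, where $B(\gamma)\in[1/e,1]$ solves $B=e^{\gamma B-1}$. The bound is approached, for all $\gamma$ at once, by Erd\H{o}s--R\'enyi graphs on which contagion among protected agents is critical. An extremal property of a similar flavor, for the rate at which the giant component emerges, is due to Bollob\'as, Janson and Riordan \cite[Corollary 3.18]{bjr07}. We also find the sharp bound for the equations with a general degree distribution that are stated in \cite{lel12} (Theorem \ref{th:degree}).

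Our main result (Theorem \ref{th:main}) characterizes the continuous, strictly increasing $F$ for which some network has a positive critical mass, and those for which every network has a unique equilibrium. To our knowledge, neither characterization was known, even for Erd\H{o}s--R\'enyi graphs. In our mean field model, the first of the three conditions of \cite{lel12} never holds and the second is limited by $h'(0)<h(0)/e$. The third can be met exactly when $F'(1)>e$. Single-peakedness is a real restriction, since a critical mass can occur with $F'(1)<e$. On the other hand, uniqueness does not require non-alignment: with uniformly distributed losses, it holds for every network and every epidemic. We complete the picture with a $1/e$ rule for the price of protection (Theorem \ref{th:price}) and with the case of agents who know their position in the network (Theorem \ref{th:informed}).

Section \ref{sec:model} describes the model. Section \ref{sec:bound} bounds the alignment of incentives. Section \ref{sec:game} applies the bound to the security game.

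\section{Epidemic risks on an arbitrary network}\label{sec:model}

\subsection{The model and its mean field equations}

A \emph{network} is a symmetric $n\times n$ matrix $K$ with entries in $[0,1]$ and zero diagonal. Agents $i$ and $j$ are neighbors with probability $K_{ij}$, independently over pairs. The epidemic is that of \cite{sig08,lel12}. Each agent is independently in state $S$ (protected, $x=1$) with probability $\gamma\in[0,1)$, and in state $N$ (unprotected, $x=0$) otherwise. Agents in state $N$ suffer a direct loss with probability $p$, and agents in state $S$ never do. A loss, direct or not, spreads independently to each neighbor. It does so with probability $q$ if that neighbor is in state $S$, and with probability $q^+$ otherwise. Throughout,
\[
0<p<1,\qquad 0\le q\le q^+\le 1,\qquad q^+>0,\qquad \bar p=1-p.
\]
We call $(K,p,q,q^+)$ an \emph{instance}. Its mean field equations are
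\begin{equation}\label{eq:mf}
y_i=1-\gamma e^{-qk_i}-(1-\gamma)\bar p\,e^{-q^+k_i},\qquad k=Ky,
\end{equation}
where $y_i$ is the probability of loss of agent $i$ and $k_i$ is her exposure. Given her state, her probability of loss is
\[
p_i(1,\gamma)=1-e^{-qk_i}\qquad\text{or}\qquad p_i(0,\gamma)=1-\bar p\,e^{-q^+k_i}.
\]
As in \cite{lel12}, agents know only global statistics (this is relaxed in Section \ref{sec:informed}). The value of protection per unit of loss is therefore the average
\[
h(\gamma)=\frac1n\sum_i h_i(\gamma),\qquad h_i(\gamma)=p_i(0,\gamma)-p_i(1,\gamma)\in(0,1].
\]
When $K_{ij}=\lambda/(n-1)$ for all $i\ne j$, we speak of the Erd\H{o}s--R\'enyi network of mean degree $\lambda$. Then (\ref{eq:mf}) reduces to one scalar equation with $k=\lambda y$, which does not depend on $n$. This is the equation of \cite[Proposition 2]{lel12} for Poisson degrees.

We write $t_i=qk_i$, $r_i=q^+k_i$, $\chi(s)=(1+s)e^{-s}$ and
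\[
d_i=1-\gamma\chi(t_i)-(1-\gamma)\bar p\,\chi(r_i).
\]
Since $\chi\le1$, we have $d_i\ge(1-\gamma)p>0$. Let $\mathbf h$ be the vector $(h_i)$, and let $M$ be the diagonal matrix with entries $\gamma qe^{-t_i}+(1-\gamma)\bar p\,q^+e^{-r_i}$.

\begin{proposition}\label{prop:basic}
For $\gamma\in[0,1)$, Equation (\ref{eq:mf}) has a unique solution $y\in[0,1]^n$, and $(1-\gamma)p\le y_i<1$. The matrix $MK$ has spectral radius less than one. The solution is smooth in $\gamma$, and
\begin{equation}\label{eq:lin}
(I-MK)y=d,\qquad -y'=(I-MK)^{-1}\mathbf h .
\end{equation}
In particular, each $y_i$ is strictly decreasing in $\gamma$.
\end{proposition}
\begin{proof}
Write (\ref{eq:mf}) as $y=G(y)$. The coordinates of $G$ are continuous, non-decreasing and concave on $[0,1]^n$, with values in $[(1-\gamma)p,1)$. A fixed point exists by Brouwer's theorem. Suppose that $y$ and $\tilde y$ are fixed points with $s=\min_i y_i/\tilde y_i<1$. Then $y\ge G(s\tilde y)\ge s\tilde y+(1-s)G(0)$, which exceeds $s\tilde y$ in every coordinate. This contradicts the definition of $s$. Hence $y\ge\tilde y$, and $y=\tilde y$ by symmetry.

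The Jacobian of $G$ at $y$ is $MK$, and substitution gives $y-Mk=d$. Thus the non-negative matrix $MK$ maps the positive vector $y$ to a vector that is strictly smaller in every coordinate, so its spectral radius is less than one. The implicit function theorem gives smoothness and $y'=-\mathbf h+MKy'$. Finally, $-y'=\sum_{j\ge0}(MK)^j\mathbf h\ge\mathbf h$.
\end{proof}

\subsection{Accuracy of the equations}

Let $\hat p_i(x,\gamma)$ be the exact probability of loss of agent $i$ in the finite network when her state is set to $x$. The next statement is a quantitative form of the usual branching process approximation \cite{bjr07,sig08}. It needs no bound on the degrees.

\begin{proposition}\label{prop:approx}
Let $\varepsilon=q^+\max_{i,j}K_{ij}$ and $\delta=(1-\gamma)p$. Then $|\hat p_i(x,\gamma)-p_i(x,\gamma)|\le3\varepsilon/\delta^2$ for all $i$ and $x$.
\end{proposition}
\begin{proof}
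We search backwards from $i$ for a direct loss. At the start only $i$ is discovered. We take the discovered agents $v$ in turn and test each pair $(v,j)$ with $j\ne v$. Put $\theta=qK_{vj}$ or $\theta=q^+K_{vj}$ according to the state of $v$, so that $\theta\le\varepsilon$. If $j$ is undiscovered, the pair has not been examined before. With probability $\theta$ it carries a link that would transmit a loss from $j$ to $v$, and in that case $j$ is discovered. When an agent is discovered, we reveal her state and whether she has a direct loss. We stop at the first direct loss, or when no test is left. Agent $i$ suffers a loss exactly when a direct loss is found.

Let $Z$ be the number of discovered agents other than $i$. Each of them has a direct loss with probability $\delta$, so $Z$ is dominated by a geometric variable of mean $1/\delta$. Hence $\mathbb E Z\le1/\delta$ and $\mathbb E[Z(Z+1)]\le2/\delta^2$.

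Consider also the branching process in which every test $(v,j)$ creates a Poisson$(\theta)$ number of new copies of $j$. The probabilities that the subtree of a copy of $j$ contains a direct loss solve (\ref{eq:mf}), so they equal $y_j$. The whole tree therefore contains a direct loss with probability $p_i(x,\gamma)$.

We couple the two procedures test by test until they disagree. If $j$ is undiscovered, a Bernoulli$(\theta)$ and a Poisson$(\theta)$ variable can be made to differ with probability at most $\theta^2\le\varepsilon\theta$. The expected sum of $\theta$ over all such tests is $\mathbb EZ$. If $j$ is already discovered, the probability of disagreement is at most $\varepsilon$, and there are at most $Z(Z+1)$ such tests. The total probability of disagreement is at most $\varepsilon/\delta+2\varepsilon/\delta^2$.
\end{proof}

\section{Alignment of incentives for an interconnected agent}\label{sec:bound}

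\subsection{A sharp bound for all networks}

For $\gamma\in[0,1)$, let $u\in(0,1]$ be the unique solution of $\gamma=(1-u)e^u$, and set
\[
B(\gamma)=e^{-u},\qquad \kappa(\gamma)=\frac{B'(\gamma)}{B(\gamma)}=\frac{e^{-u}}{u}.
\]
Then $B=e^{\gamma B-1}$, and $B$ increases from $B(0)=1/e$ to $1$. The function $\gamma B(\gamma)$ is the classical generating function of the total size of a critical Poisson branching process. We will use the estimates
\begin{equation}\label{eq:alpha}
\frac u3\le\alpha\le\frac1e,\qquad\text{where }\alpha=(1-\gamma)\kappa(\gamma)=\frac{e^{-u}-1+u}{u}.
\end{equation}
The lower bound follows from $e^{-u}\ge1-u+u^2/2-u^3/6$. For the upper bound, the numerator is convex and vanishes at $0$, so the ratio is largest at $u=1$.

\begin{theorem}\label{th:bound}
In the mean field model (\ref{eq:mf}), every instance satisfies
\[
h'(\gamma)<\kappa(\gamma)h(\gamma)\qquad\text{for all }\gamma\in[0,1).
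\]
Thus $h/B$ is strictly decreasing, $h'(0)<h(0)/e$, and $h(\gamma_2)<e\,h(\gamma_1)$ whenever $\gamma_1\le\gamma_2$.

Conversely, fix $p$ and $q^+$, and take the Erd\H{o}s--R\'enyi network of mean degree $\lambda$ with $q=1/\lambda$. As $\lambda\to\infty$, we have $h(\gamma)\to B(\gamma)$ and $h'(\gamma)/h(\gamma)\to\kappa(\gamma)$ for every $\gamma\in[0,1)$.
\end{theorem}

The symmetry of $K$ will reduce the theorem to the following inequality for a single agent.

\begin{proposition}\label{prop:scalar}
Let $0\le t\le r$, $0<\bar p<1$ and $\gamma\in[0,1)$. Put
\[
\eta=e^{-t}-\bar p\,e^{-r},\qquad \nu=te^{-t}-\bar p\,re^{-r},\qquad d=1-\gamma\chi(t)-(1-\gamma)\bar p\,\chi(r).
\]
Then $t\eta+\max(\nu,0)<2\kappa(\gamma)d$.
\end{proposition}
\begin{proof}
If $r=0$, the left side is zero and $d>0$. Let $r>0$. The quantity $2\kappa d-t\eta-\max(\nu,0)$ is a concave function of $\bar p\in[0,1]$. It is enough to show that it is non-negative at $\bar p=0$ and positive at $\bar p=1$.

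For $\bar p=0$, this follows from
\begin{equation}\label{eq:tangent}
\kappa\,(1-\gamma\chi(t))-te^{-t}=\frac{e^{-t}}{u}\left(e^{t-u}-1-(t-u)\right)\ge0 .
\end{equation}

Now let $\bar p=1$. Then $d=1-\chi(t)+(1-\gamma)(\chi(t)-\chi(r))$, which is positive because $r>0$. We have $1-\chi(t)\ge e^{-t}t^2/2$. Using $s\ge t+1-e^{t-s}$, we also have
\[
\chi(t)-\chi(r)=\int_t^r se^{-s}\,ds\ge t\eta+\frac{e^t\eta^2}{2}.
\]
The inequality of arithmetic and geometric means gives
\[
\kappa d\ge\frac{\kappa e^{-t}t^2}{2}+\frac{\alpha e^t\eta^2}{2}+\alpha t\eta\ge\left(\sqrt{\kappa\alpha}+\alpha\right)t\eta .
\]
By (\ref{eq:alpha}),
\[
\sqrt{\kappa\alpha}+\alpha\ge\frac{e^{-u/2}}{\sqrt3}+\frac u3\ge\frac{1-u/2}{\sqrt3}+\frac u3\ge\frac1{\sqrt3}.
\]
Hence $t\eta\le\sqrt3\,\kappa d<2\kappa d$, which settles the case $\nu\le0$.

It remains to treat $\bar p=1$ and $\nu>0$, that is, $te^{-t}>re^{-r}$. The function $se^{-s}$ increases on $[0,1]$ and decreases afterwards, so $r>1$. We claim that $4t+r\ge3$. Otherwise $1<r<3-4t$, and so $t<1/2$. On $[0,1/2]$ we have $3-4t\ge e^{1-2t}$, since this holds at both ends and the right side is convex. Therefore
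\[
re^{-r}>(3-4t)e^{4t-3}\ge e^{-t-1}e^{3t-1}\ge\frac3e\,te^{-t}\ge te^{-t},
\]
a contradiction. The claim gives $t+r\ge\frac34(1+r)>2\alpha(1+r)$, because $2/e<3/4$. With (\ref{eq:tangent}), we obtain
\[
2\kappa d\ge2te^{-t}-2\alpha(1+r)e^{-r}>2te^{-t}-(t+r)e^{-r}=t\eta+\nu .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bound}]
By Proposition \ref{prop:basic}, we can define
\[
R=K(I-MK)^{-1}=K+KMK+KMKMK+\cdots .
\]
Every term is symmetric with non-negative entries, and so is $R$. By (\ref{eq:lin}), we have $Rd=k$ and $-k'=R\mathbf h$. Differentiating $h_i$ gives
\begin{equation}\label{eq:hprime}
h_i'=a_i\,(R\mathbf h)_i,\qquad a_i=qe^{-t_i}-\bar p\,q^+e^{-r_i}.
\end{equation}
If $q=0$, then $h'\le0$ and there is nothing more to prove. Let $q>0$ and put $b_i=\max(a_i,0)$. Since $q\le q^+$, we have $b_i\le qh_i$. Let $\nu_i=k_ia_i=t_ie^{-t_i}-\bar p\,r_ie^{-r_i}$. We apply the argument of the Schur test \cite{hs78}, with the vector $d$ as weight:
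\begin{align*}
\sum_ih_i'&\le\sum_{i,j}R_{ij}b_ih_j
\le\frac12\sum_{i,j}R_{ij}\left(\frac{b_i^2}{q}\,\frac{d_j}{d_i}+qh_j^2\,\frac{d_i}{d_j}\right)\\
&=\sum_i\frac{k_i}{2d_i}\left(\frac{b_i^2}{q}+qh_i^2\right)
\le\sum_ih_i\,\frac{\max(\nu_i,0)+t_ih_i}{2d_i}.
\end{align*}
The equality uses $Rd=k$ and the symmetry of $R$, and the last step uses $b_i^2/q\le b_ih_i$. By Proposition \ref{prop:scalar}, the last sum is less than $\kappa\sum_ih_i$. This proves the first part.

For an Erd\H{o}s--R\'enyi network all the vectors above are constant, so $Rd=k$ and (\ref{eq:hprime}) give $h'/h=\nu/d$. With $q=1/\lambda$ we have $t=y$, while $r\ge\lambda q^+(1-\gamma)p\to\infty$. Every limit point of $y$ therefore solves $y=1-\gamma e^{-y}$, which means that $y\to u$. It follows that $h\to e^{-u}$, $\nu\to ue^{-u}$ and $d\to1-\gamma\chi(u)=u^2$.
\end{proof}

\begin{remark}\label{rem:limits}
Some restriction on the network is needed. Take $q=q^+$ and a directed network in which $m$ agents are exposed to nobody and all the others are exposed to these $m$ agents. Then (\ref{eq:mf}) gives $h'/h\to mqp$ as $n\to\infty$, which is unbounded in $m$. Likewise, the bound can fail for the exact probabilities when $\varepsilon$ is not small. For two linked agents with $q=q^+=1$, the exact value of protection is $p(1-(1-\gamma)p)$, which grows by the factor $1/(1-p)$ as $\gamma$ goes from $0$ to $1$.
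\end{remark}

\subsection{General degree distributions}

Proposition 2 of \cite{lel12} states the model for a degree $D$ with an arbitrary generating function $\Psi$:
\begin{equation}\label{eq:psi}
\begin{aligned}
y&=1-\gamma\Psi(1-qy)-(1-\gamma)\bar p\,\Psi(1-q^+y),\\
h(\gamma)&=\Psi(1-qy)-\bar p\,\Psi(1-q^+y).
\end{aligned}
\end{equation}
These equations describe contagion toward the root of a Galton--Watson tree with offspring $D$. On an undirected graph with prescribed degrees, the first equation would use the size-biased law instead \cite{netecon08}. The two versions agree for Poisson degrees. We treat (\ref{eq:psi}) as it stands.

Put $B_1(\gamma)=1/(1-\gamma)$. For an integer $m\ge2$, the map $\tau\mapsto(1-m\tau)/(1-\tau)^m$ has derivative $-m(m-1)\tau/(1-\tau)^{m+1}$, so it takes the value $\gamma\in[0,1)$ at a unique $\tau\in(0,1/m]$. Put $B_m(\gamma)=(1-\tau)^m$. Writing $\kappa_m=B_m'/B_m$, we have
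\[
\kappa_1=\frac1{1-\gamma},\qquad \kappa_m=\frac{(1-\tau)^m}{(m-1)\tau}\quad(m\ge2).
\]

\begin{theorem}\label{th:degree}
Let $m\ge1$. In the model (\ref{eq:psi}) with $q^+<1$ and $\mathbb P(0<D<m)=0$, we have $h'<\kappa_mh$ on $[0,1)$. There is a sequence of such models along which $h'(\gamma)/h(\gamma)\to\kappa_m(\gamma)$ and $h(\gamma)/h(0)\to B_m(\gamma)/B_m(0)$ for every $\gamma\in[0,1)$.
\end{theorem}
\begin{proof}
As in Proposition \ref{prop:basic}, the solution $y$ is unique, positive and smooth in $\gamma$. Let $t=qy$ and $r=q^+y\in(0,1)$. Let $\phi_j(s)$ and $\chi_j(s)$ be the probabilities that a Binomial$(j,s)$ variable is equal to one and is at most one, respectively. Differentiating (\ref{eq:psi}) gives
\[
\frac{h'}{h}=\frac{\mathbb E[\phi_D(t)-\bar p\,\phi_D(r)]}{\mathbb E[1-\gamma\chi_D(t)-(1-\gamma)\bar p\,\chi_D(r)]}.
\]
It is therefore enough to prove, for $j=0$ and for $j\ge m$, that
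\begin{equation}\label{eq:j}
\phi_j(t)-\bar p\,\phi_j(r)<\kappa_m\left(1-\gamma\chi_j(t)-(1-\gamma)\bar p\,\chi_j(r)\right).
\end{equation}
For $j=0$ the left side is zero and the right side is positive. For $m=1$ the right side is at least $1-\bar p\,\chi_j(r)$, and (\ref{eq:j}) follows from $\phi_j(t)+\bar p(1-r)^j<\chi_j(t)\le1$.

Let $j\ge m\ge2$. Both sides are affine in $\bar p$, so we prove the weak inequality at $\bar p=0$ and the strict one at $\bar p=1$. Put $z=(1-t)^j$ and $\beta=(1-\tau)^{m-1}$. Then
\[
\phi_j(t)=jz(z^{-1/j}-1)\le m(z^{1-1/m}-z)\le\beta(1-\gamma z).
\]
The first inequality holds because $j(z^{-1/j}-1)$ is non-increasing in $j$. The second compares a concave function of $z$ with its tangent at $z=(1-\tau)^m$. Since $\chi_j(t)=z+\phi_j(t)$ and $\beta/(1-\gamma\beta)=\kappa_m$, we get
\begin{equation}\label{eq:j0}
\phi_j(t)\le\kappa_m(1-\gamma\chi_j(t)),
\end{equation}
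with equality for $j=m$ and $t=\tau$. This is the case $\bar p=0$.

Let $\bar p=1$. If $r\le1/j$, then $\phi_j(t)\le\phi_j(r)$, while the right side of (\ref{eq:j}) is positive. If $r>1/j$, then
\[
\frac{\phi_j(r)}{\chi_j(r)}=\frac{jr}{1-r+jr}>\frac12\ge\frac{m\tau}{2}\ge\frac{(1-\tau)^m-1+m\tau}{(m-1)\tau}=(1-\gamma)\kappa_m,
\]
and (\ref{eq:j}) follows from (\ref{eq:j0}).

For sharpness, take $D=m$ almost surely. If $m\ge2$, take $q=q^+=1/m$ and $p\to1$. Then $t\to\tau$, so $h\to B_m$ and $h'/h\to\kappa_m$. If $m=1$, take $q=q^+=p\to1$. Then $h'/h=qp/(1-\gamma q-(1-\gamma)\bar p\,q)$ tends to $\kappa_1$ uniformly on compact subsets of $[0,1)$, and we integrate.
\end{proof}

\section{Equilibrium analysis of the security game}\label{sec:game}

\subsection{Fulfilled expectations equilibrium}

We use the game of \cite{lel12}, which follows the formulation of Economides and Himmelberg \cite{eh95}. Agents are risk neutral and protection costs $c>0$. Each agent privately knows the size $\ell$ of her potential loss, which has distribution function $F$ and is independent of her position.

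\begin{hypo}\label{hyp:F}
$F$ is continuous and strictly increasing on $[0,1]$, with $F(0)=0$ and $F(1)=1$.
\end{hypo}

An agent who expects adoption $\gamma$ invests when $\ell h(\gamma)>c$. Agents with $\ell<c$ never do, so adoption is always less than one. An \emph{equilibrium} is a solution $\gamma\in[0,1)$ of
\begin{equation}\label{eq:equil}
\gamma=1-F\left(\min\left(c/h(\gamma),1\right)\right).
\end{equation}
In terms of $w(\gamma)=h(\gamma)F^{-1}(1-\gamma)$, a level $\gamma>0$ is an equilibrium when $w(\gamma)=c$, and $0$ is an equilibrium when $w(0)\le c$. The probabilities of loss are non-increasing in $\gamma$. If there are two equilibria, every agent therefore weakly prefers the larger one, and this is the coordination problem.

We say that there is a \emph{positive critical mass} if, at some cost, a positive equilibrium exists although every agent strictly prefers not to invest when nobody else does. The following elementary criteria hold for any $h$ and need no assumption on the shape of $w$.

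\begin{proposition}\label{prop:crit}
Assume Hypothesis \ref{hyp:F} and let $h:[0,1)\to(0,1]$ be continuous. An equilibrium exists for every $c>0$. It is unique for every $c>0$ if and only if $w$ is strictly decreasing. There is a positive critical mass if and only if $w(\gamma)>w(0)$ for some $\gamma$.
\end{proposition}
\begin{proof}
The function $w$ is continuous and positive, and tends to zero as $\gamma\to1$. This gives existence, and uniqueness when $w$ is strictly decreasing. Suppose instead that $w(\gamma_1)\le w(\gamma_2)$ with $\gamma_1<\gamma_2$, and take $c=w(\gamma_2)$. Then $\gamma_2$ is an equilibrium. If $w(0)\le c$, so is $0$. Otherwise $w$ takes the value $c$ in $(0,\gamma_1]$. Finally, all agents strictly prefer not to invest at $\gamma=0$ exactly when $c>h(0)=w(0)$, which gives the last claim.
\end{proof}

For single-peaked $w$, the last condition says that $w$ rises near zero, which is the criterion used in \cite{lel12}.

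\subsection{Critical mass: necessary and sufficient conditions}

Theorem \ref{th:bound} lets us replace all instances by the single curve
\[
w^*(\gamma)=B(\gamma)F^{-1}(1-\gamma).
\]

\begin{theorem}\label{th:main}
Assume Hypothesis \ref{hyp:F}. In the mean field model (\ref{eq:mf}), the following hold.
\begin{itemize}
\item[(i)] Some instance has a positive critical mass if and only if
\begin{equation}\label{eq:tail}
1-F(\ell)>e\,\ell\log(1/\ell)\qquad\text{for some }\ell\in(1/e,1).
\end{equation}
\item[(ii)] The equilibrium is unique for every instance and every cost if and only if $w^*$ is non-increasing.
\item[(iii)] Suppose that $F$ has a left derivative $F'(1)\in(0,\infty)$. If $F'(1)>e$, some instance has $w'(0)>0$. If $F'(1)\le e$, every instance has $w'(0)<0$, so none has both a single-peaked $w$ and a positive critical mass.
\end{itemize}
Whenever a positive critical mass, multiple equilibria or $w'(0)>0$ can occur, they occur on an Erd\H{o}s--R\'enyi network, with any prescribed $p$ and $q^+$.
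\end{theorem}
\begin{proof}
By Theorem \ref{th:bound}, the ratio $w/w^*=h/B$ is positive and strictly decreasing for every instance. Moreover, $w\to w^*$ pointwise along the Erd\H{o}s--R\'enyi instances of that theorem.

If an instance has $w(\gamma)>w(0)$, the first fact gives $w^*(\gamma)>w^*(0)$. If $w^*(\gamma)>w^*(0)$, the second gives an instance with $w(\gamma)>w(0)$. By Proposition \ref{prop:crit}, a positive critical mass is thus possible exactly when $w^*(\gamma)>w^*(0)=1/e$ for some $\gamma\in(0,1)$. With $\ell=F^{-1}(1-\gamma)$, this reads $B(1-F(\ell))>1/(e\ell)$. It forces $\ell>1/e$, since $B<1$. The inverse of $B$ is $b\mapsto(1+\log b)/b$, whose value at $b=1/(e\ell)$ is $e\ell\log(1/\ell)$. This proves (i).

If $w^*$ is non-increasing, then $w=(h/B)w^*$ is strictly decreasing. If $w^*(\gamma_1)<w^*(\gamma_2)$ for some $\gamma_1<\gamma_2$, then $w(\gamma_1)<w(\gamma_2)$ for the Erd\H{o}s--R\'enyi instances with $\lambda$ large. Proposition \ref{prop:crit} gives (ii).

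For (iii), we have
\[
\frac{w'(0)}{h(0)}=\frac{h'(0)}{h(0)}-\frac1{F'(1)}.
\]
The ratio $h'(0)/h(0)$ is always less than $1/e$, and it tends to $1/e$ along the same instances.
\end{proof}

\begin{remark}
Suppose that $F$ has a continuous positive density on $(0,1]$ and that $\ell F'(\ell)\le eF(\ell)$. By (\ref{eq:alpha}), $(\log w^*)'\le\kappa-1/(e(1-\gamma))\le0$, so the equilibrium is always unique. For $F(\ell)=\ell^a$, this gives a dichotomy. If $a\le e$, no instance has a coordination problem. If $a>e$, some instance has a positive critical mass.
\end{remark}

\begin{remark}
Let $F$ have density $5/8$ on $[0,4/5]$ and $5/2$ on $(4/5,1]$. Condition (\ref{eq:tail}) holds at $\ell=4/5$, where its left side is $1/2$ and its right side is less than $0.49$. Some Erd\H{o}s--R\'enyi instance therefore has a positive critical mass. Since $F'(1)<e$, its demand curve first falls and then rises above $w(0)$. Theorem 4 of \cite{lel12} does not apply to it.
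\end{remark}

\begin{remark}
Theorem \ref{th:degree} supplies the same two facts for the model (\ref{eq:psi}) with $q^+<1$ and $\mathbb P(0<D<m)=0$, once $w$ is divided by $w(0)$. Put $w_m^*(\gamma)=B_m(\gamma)F^{-1}(1-\gamma)$. In that class of models, a positive critical mass is possible if and only if $w_m^*(\gamma)>w_m^*(0)$ for some $\gamma$. The equilibrium is always unique if and only if $w_m^*$ is non-increasing. For $m=1$, which allows every degree distribution, the first condition says that $F(\ell)<\ell$ for some $\ell$, and the second that $F(\ell)/\ell$ is non-increasing.
\end{remark}

\begin{remark}
Uniqueness has an approximate counterpart in the finite game. Place the agents in the network at random, with independent losses $\ell$. The symmetric equilibria solve (\ref{eq:equil}) with $h$ computed from the exact probabilities $\hat p_i$. For $c\in(0,1)$, they lie in $[0,1-F(c)]$. On this interval, Proposition \ref{prop:approx} bounds the error in $w$ by $\xi=6\varepsilon/(pF(c))^2$. Two such equilibria $\gamma_1<\gamma_2$ thus satisfy
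\[
\frac{w^*(\gamma_2)}{w^*(\gamma_1)}\ge\frac{w(\gamma_2)}{w(\gamma_1)}\ge\frac{c-\xi}{c+\xi}.
\]
If $w^*$ is strictly decreasing and $p$, $c$ and $F$ are fixed, it follows that $\gamma_2-\gamma_1\to0$ as $\varepsilon\to0$, uniformly over networks.
\end{remark}

\subsection{A $1/e$ rule for the price of protection}

The constant $1/e$ is familiar as a bound on the investment of a single agent \cite{gl02,lel12}. It also gives the size of the price cut that is needed, in the worst case, to overcome a coordination problem.

\begin{theorem}\label{th:price}
Assume Hypothesis \ref{hyp:F} and the mean field model (\ref{eq:mf}). If $\gamma^*>0$ is an equilibrium at cost $c$, then every equilibrium at cost $c/e$ is larger than $\gamma^*$. The statement fails if $1/e$ is replaced by any larger constant.
\end{theorem}
\begin{proof}
For $\gamma\le\gamma^*$, Theorem \ref{th:bound} gives
\[
w(\gamma)\ge h(\gamma)F^{-1}(1-\gamma^*)>w(\gamma^*)/e=c/e,
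\]
so $\gamma$ is not an equilibrium at cost $c/e$. Now let $\rho>1/e$. Choose $\gamma^*$ close to one, and then $F$ with $F^{-1}(1-\gamma^*)$ close to one, so that $\rho\,w^*(\gamma^*)>1/e=w^*(0)$. Some Erd\H{o}s--R\'enyi instance then has $\rho\,w(\gamma^*)>w(0)$. For this instance, $\gamma^*$ is an equilibrium at cost $c=w(\gamma^*)$, and $0$ is an equilibrium at cost $\rho c$.
\end{proof}

\subsection{Agents who know their position}\label{sec:informed}

Suppose now that each agent knows $K$ and her own position in it, while losses remain private. For an exposure $s\ge0$, define
\begin{align*}
\Gamma(s)&=1-F\left(\min\left(\frac{c}{e^{-qs}-\bar p\,e^{-q^+s}},1\right)\right),\\
\Phi(s)&=1-\Gamma(s)e^{-qs}-(1-\Gamma(s))\,\bar p\,e^{-q^+s}.
\end{align*}
An agent with exposure $s$ invests with probability $\Gamma(s)$ and suffers a loss with probability $\Phi(s)$. An \emph{informed equilibrium} of the mean field model is a vector $k\ge0$ with $k_i=\sum_jK_{ij}\Phi(k_j)$ for all $i$. Two informed equilibria $k$ and $\tilde k$ are \emph{ranked} if $k\le\tilde k$ and $k\ne\tilde k$. Every agent then weakly prefers $k$, so this is the form that the coordination problem takes here.

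\begin{theorem}\label{th:informed}
Assume Hypothesis \ref{hyp:F}. Ranked informed equilibria exist for some instance and some cost if and only if $w^*$ fails to be non-increasing.
\end{theorem}
\begin{proof}
If $w^*$ fails to be non-increasing, Theorem \ref{th:main} gives an Erd\H{o}s--R\'enyi instance with two equilibria. Their exposure vectors are constant, so they are informed equilibria. They are ranked by Proposition \ref{prop:basic}.

Suppose that $w^*$ is non-increasing. We first show that $\Phi(s)/s$ is strictly decreasing on $(0,\infty)$. This function is continuous, it is positive because $\Gamma<1$, and it tends to zero at infinity. It is thus enough to show that it is injective. If $\Phi(s)/s=1/\lambda$, then $\Gamma(s)$ is an equilibrium of the Erd\H{o}s--R\'enyi network of mean degree $\lambda$, with $y=\Phi(s)$ and exposure $s$. By Theorem \ref{th:main}(ii) and Proposition \ref{prop:basic}, this equilibrium and its exposure are determined by $\lambda$.

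We finish with a symmetry argument known from sublinear elliptic equations \cite{bo86}. Let $k\le\tilde k$ be informed equilibria. Since $\Phi>0$, each of $k_i$ and $\tilde k_i$ vanishes exactly when row $i$ of $K$ vanishes. The symmetry of $K$ gives $\sum_i\Phi(k_i)\tilde k_i=\sum_i\Phi(\tilde k_i)k_i$, that is,
\[
\sum_{i:\,k_i>0}k_i\tilde k_i\left(\frac{\Phi(k_i)}{k_i}-\frac{\Phi(\tilde k_i)}{\tilde k_i}\right)=0 .
\]
Every term is non-negative, and is zero only if $k_i=\tilde k_i$. Hence $k=\tilde k$.
\end{proof}

\section{Conclusion}

In the mean field epidemic model on undirected networks, the value of protection cannot grow at a faster relative rate than the function $B$. Erd\H{o}s--R\'enyi networks come arbitrarily close to this limit, so hubs and communities do not enlarge the set of populations that can be trapped. Whether a coordination problem is possible can therefore be read from the distribution of losses alone. When one occurs, dividing the price by $e$ secures at least the best original level of adoption.

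Our results do not cover sparse undirected graphs with prescribed non-Poisson degrees and large contagion probabilities, for which the size-biased equations of \cite{netecon08} apply. The two-agent example of Remark \ref{rem:limits} shows that a uniform bound there would need a condition on the degrees. It would also be useful to find the analogue of $B$ for risk-averse agents and for more than two levels of protection.

\end{document}
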